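\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\fork}{\mathsf{fork}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\void}{\mathsf{void}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\ready}{\mathsf{ready}}

\begin{document}

\title{Fault-tolerant Reduce with $2n$ messages\\ and Allreduce without a reliable root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Parallel programs combine data through collective operations. In \emph{reduce}, each of $n$ processes supplies a value, and one of them, the \emph{root}, obtains the combination. In \emph{allreduce}, every process obtains it. For small values, the usual implementation passes partial results along a tree in logarithmic time. One failed inner process then cuts off its entire subtree. Sending every value straight to the root avoids this, but the root needs linear time to receive them.

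K\"uttler and H\"artig~\cite{KH} protect the tree against $f$ failures by letting groups of $f+1$ processes exchange their values beforehand. Their reduce sends $\Theta((f+1)n)$ messages even when nothing fails (Theorems~4 and~5 there). Their allreduce runs this reduce and a broadcast up to $f+1$ times. It also needs $f+1$ processes that are known not to fail during the operation (Theorems~6 and~7 there).

This paper removes these factors and that assumption. As in~\cite{KH}, processes are fail-stop, the network is reliable, and failures are confirmed by monitors whose traffic is not counted. An algorithm is \emph{halting} if a process does nothing more for an operation once it has delivered, that is, returned to its caller. Let $k$ be the number of failures that actually occur.

\begin{enumerate}
\item For $1\le d\le n-1$ there is a halting reduce, with a root of degree $d$, that tolerates any number of failures. It sends at most $2(n-1)-d$ messages in every execution and has latency $O(d+\log n+k)$. The count is exactly optimal for halting algorithms whose root hears from $d$ processes when nothing fails, even if they tolerate only one failure (Theorems~\ref{t:reduce} and~\ref{t:lower}).

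\item Under the assumption of~\cite{KH} on $f+1$ processes, there is a halting allreduce with at most $5n+2k$ messages and latency $O(\log n+k)$ (Theorem~\ref{t:rooted}).

\item Without that assumption, for every $f<n$ there is a halting allreduce with $O(n+f\log f)$ messages and latency $O(\log n+f)$ (Theorem~\ref{t:halting}).

\item If processes stay available after delivering, allreduce tolerates any number of arbitrary failures with $2(n-1)+8k$ messages and latency $O(\log n+k)$ (Theorem~\ref{t:session}).
\end{enumerate}

All algorithms are deterministic. A message holds at most one value and $O(\log n)$ further bits. The last two algorithms consult the monitors more often than those of~\cite{KH}, and their latency bounds count reading the set of failed processes as one step. In that model both latencies are optimal up to constant factors. So are the message counts, provided $f=O(n/\log n)$ in item~3 (Theorem~\ref{t:alllower}). Whether the term $f\log f$ can be removed is left open.

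\section{Related work}

The closest work is~\cite{KH}. Its semantics are used throughout, and its $f+1$ disjoint trees, one of which must be intact, are reused in Theorem~\ref{t:halting}.

Hursey and Graham~\cite{HG} and Margolin and Barak~\cite{MB} route tree collectives around failed processes. Adopting the children of a failed process is thus a known technique. The contributions for reduce are a form of adoption whose message bound does not grow with the failures, and the matching lower bound. Counting messages through causal chains follows Dwork and Skeen~\cite{DS}.

H\'elary et al.~\cite{He} compute global functions with a perfect failure detector by distributing the whole input vector. The early returning agreement of Herault et al.~\cite{ERA} works on a tree that is repaired after failures. Two of its ideas are used in the sessions below: processes stay available after returning, and a known decision is passed upwards during repair. The session tree changes only a constant number of links per failure, by the splicing idea of the Forgiving Tree~\cite{FT}. That structure assumes that one repair ends before the next failure. Here failures may overlap with repairs and with a running reduction.

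Dwork, Halpern and Waarts~\cite{DHW} reach agreement by having $f+1$ processes share the work of informing the rest. Their $O(n+f\sqrt f)$ protocol carries over to asynchronous systems whose detector also reports termination. Their $O(n+f\log f)$ protocol needs synchrony and exponential time. Galil, Mayer and Yung~\cite{GMY} obtain synchronous agreement with $O(n)$ long messages in superlinear time. Chlebus, Kowalski and Olkowski~\cite{CKO} agree on the set of operational processes with $O(n+f\log n\log f)$ long messages in $O(f+\log n)$ synchronous rounds, for $f<n/5$. The synchronous results use no monitors, so they are not formally comparable with those given here.

The counters in the relay below are modelled on Dijkstra's token ring~\cite{Di}. Recursive halving of a committee is familiar from Byzantine agreement~\cite{CW}.

\section{Failures}

The processes are numbered $0,\dots,n-1$, with $n\ge2$, and run asynchronously. A process is \emph{live} until it fails, and takes no steps afterwards. It is \emph{non-failed} if it never fails. Messages arrive in order and are not lost, even if the sender fails later. Every message sent is counted, including messages to failed processes.

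In one \emph{step}, a process receives at most one message, may consult the monitors, and sends at most one message. A receive names a tag and, optionally, a sender. Messages that are never asked for cost the receiver nothing. A process that runs several protocols, or waits for several messages, serves them in turn.

The monitors provide the two services used in~\cite{KH}. First, a receive from a named process returns $\bot$ if and only if that process fails without sending the message. Second, a monitor can be asked whether its process has failed, and the answer is correct at some moment during the query. Monitors do not report that a process has halted.

Sessions and relays (Section~\ref{s:description}) read the exact set of failed processes in each step. This needs no further service. One can query the monitors until two consecutive sweeps agree, as in~\cite{Af}. The outcome was exact at a moment between these sweeps, and the step is regarded as happening at that moment. A step interrupted by a failure before its send is discarded. Theorems~\ref{t:reduce} and~\ref{t:rooted} do not use such readings. The lower bounds allow them.

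\emph{Latency} is the time until all non-failed processes have delivered. It is measured in executions where all live processes start at time $0$ and take a step at least once per time unit, and where messages and failure reports take at most one unit. Correctness and message counts do not depend on timing.

\section{Reduce}

The root is process $0$. The reduction function $\oplus$ is associative and commutative. It need not be idempotent or invertible.

\subsection{Semantics}

The requirements are those of~\cite{KH}.
\begin{itemize}
\item[(R1)] The root delivers only after every non-failed process has started.
\item[(R2)] No process delivers twice.
\item[(R3)] The result contains the input of each non-failed process exactly once.
\item[(R4)] It contains the input of a failed process once or not at all.
\item[(R5)] If all non-failed processes start, they all deliver.
\end{itemize}

\subsection{Release}

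Fix $1\le d\le n-1$. The children of the root are $1,\dots,d$. The children of $p\ge1$ are those of $d+2p-1$ and $d+2p$ that are less than $n$. This tree has height $O(\log n)$.

Values are not replicated in advance. A process sends a \emph{report} to its parent and keeps a copy until the parent sends a \emph{release}. If the parent fails instead, the copy goes directly to the root. That second report takes the place of the missing release in the message count.

\subsection{Algorithm}

A report consists of a value and a \emph{pointer}, which is $\none$, $\gap(x)$ or $\fork(x)$ for a process $x$. Reports, releases and fork messages have different tags.

\begin{algorithm}[ht]
\DontPrintSemicolon
$v\leftarrow$ input; $P\leftarrow$ empty list\;
\ForEach{child $c$}{
  receive a report $(w,\pi)$ from $c$\;
  \eIf{the receive returned $\bot$}{append $\gap(c)$ to $P$\;}
  {$v\leftarrow v\oplus w$; append $\pi$ to $P$ unless $\pi=\none$\;}
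}
\eIf{$|P|=2$}{send $P$ to the root as a fork message; $\pi\leftarrow\fork(p)$\;}
{$\pi\leftarrow$ the entry of $P$, or $\none$ if $P$ is empty\;}
send the report $(v,\pi)$ to the parent\;
\If{the parent is not the root}{
  receive a release from the parent\;
  \lIf{the receive returned $\bot$}{send $(v,\pi)$ to the root}
}
send a release to each child; deliver and halt\;
\caption{Reduce at a process $p\ne0$}
\end{algorithm}

The root starts with its own input, calls $\mathrm{collect}(c)$ for each of its children, delivers, and halts. It uses two procedures.
\begin{itemize}
\item $\mathrm{collect}(c)$ receives a report from $c$. On $(w,\pi)$ it adds $w$ to the result and calls $\mathrm{follow}(\pi)$. On $\bot$ it calls $\mathrm{follow}(\gap(c))$.
\item $\mathrm{follow}(\none)$ does nothing. $\mathrm{follow}(\gap(x))$ calls $\mathrm{collect}(c)$ for each child $c$ of $x$. $\mathrm{follow}(\fork(x))$ receives the fork message of $x$ and follows both pointers in it.
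\end{itemize}

For an example, let eight processes add their numbers, with $d=1$, and let $2$ and $3$ have failed. Process $1$ sends the fork message $(\gap(2),\gap(3))$ and the report $(1,\fork(1))$. Processes $4,\dots,7$ get no release and repeat their reports to the root. The pointers lead the root to exactly these four reports, and it delivers $0+1+4+5+6+7=23$.

\subsection{Failure information}
\label{s:info}

Suppose that $p$ has formed its report. Let $X(p)$ consist of $p$ and the sets $X(c)$ of those children whose reports $p$ received. The \emph{gaps} of $p$ are the children of members of $X(p)$ that are not in $X(p)$. Induction on the height of $p$ gives the following facts.

The value of the report combines the inputs of $X(p)$, once each. The subtree of $p$ is the disjoint union of $X(p)$ and the subtrees of its gaps. Every gap has failed without sending a report. Finally, expanding the pointer through fork messages lists each gap exactly once, and all these fork messages were sent before the report.

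The list of failures is thus stored as a binary tree of short messages, which only the root reads.

\subsection{Properties}

\begin{theorem}\label{t:reduce}
For any number $k$ of failures, the algorithm is halting and satisfies (R1)--(R5). It omits only inputs of processes that have failed by the time the root delivers. It sends at most $2(n-1)-d$ messages and has latency $O(d+\log n+k)$.
\end{theorem}

\begin{proof}
No process waits for the root. By induction from the leaves, every other process reports to its parent or fails. By induction from the children of the root, it then releases its children and halts, or fails. Both waves take time $O(\log n)$.

Consider a call $\mathrm{collect}(c)$. We claim that the parent of $c$ is the root or has failed without sending any release. Given the claim, $c$ cannot release a child or halt before it has reported to the root.

The claim holds for the initial calls. Every later call comes from a pointer $\gap(x)$, where $x$ is the parent of $c$. If the pointer came from a report, then $x$ failed before reporting, and so before releasing. Otherwise $\mathrm{collect}(x)$ returned $\bot$. Then $x$ failed before reporting to the root, and by the claim for $x$ it released nobody. This proves the claim by induction.

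Every receive of the root therefore returns: an awaited report is sent unless its sender fails, and an awaited fork message has already been sent. By Section~\ref{s:info} and induction on height, $\mathrm{collect}(c)$ adds every input in the subtree of $c$ exactly once, except those of the processes $x$ for which $\gap(x)$ is followed. These have failed. This gives (R1)--(R5) and the statement on omitted inputs.

The root follows at most $k$ gaps and at most $k$ forks, so it performs at most $d+3k$ receives. The outcome of each is available by time $O(\log n)$. This gives the latency.

It remains to count messages. Let $e$ non-root processes fail without reporting to their parents. Then $n-1-e$ reports go to parents. For each of the $n-1-d$ processes at depth at least two, at most one of two further messages is sent: the release addressed to it, or its second report. Each pointer occurs in at most one fork message. The fork messages are therefore the inner vertices of a forest of full binary trees with at most $e$ leaves, so there are at most $e$ of them. The total is at most
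\[
(n-1-e)+(n-1-d)+e=2(n-1)-d. \qedhere
\]
\end{proof}

\begin{theorem}\label{t:lower}
Let a halting algorithm satisfy (R1) and (R5) whenever at most one process fails. Every failure-free execution in which the root receives messages from exactly $d$ other processes contains at least $2(n-1)-d$ messages.
\end{theorem}

\begin{proof}
Say that a step \emph{leads to} itself, to later steps of its process, to the receipt of its message, and transitively onwards. Deleting all steps that a given step leads to leaves a prefix of an execution, provided that no failed process loses a step. The affected processes are merely slow.

Fix the execution $E$. A message is \emph{useful} if its receipt leads to the delivery at the root. All other messages, received or not, are \emph{useless}. A non-root process that receives a useful message sends a useful message in the same or a later step. Every non-root process sends a useful message, since otherwise deleting from its first step would violate (R1).

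Let $S$ be the set of non-root processes that send exactly one useful message and do not address it to the root. The $d$ processes heard by the root are not in $S$. The remaining $n-1-d-|S|$ non-root processes send at least two useful messages each. So there are at least $2(n-1)-d-|S|$ useful messages.

Form an undirected multigraph on the processes with one edge for each useless message. We show that every component contains a process outside $S$. Then there are at most $n-|S|$ components, hence at least $|S|$ useless messages, and the theorem follows.

Suppose that a component $Z$ lies within $S$. All messages of $E$ that enter or leave $Z$ are useful. Let $m$ be the last useful message sent by a member of $Z$. Let $p$ be its sender, and let $q\ne0$ receive it in step $e$. Since $q$ sends a useful message after $m$ is sent, $q\notin Z$. Step $e$ leads to no step in $Z$: the chain would enter $Z$ through a useful message, whose recipient would send a useful message later than $m$.

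Delete all steps that $e$ leads to. All members of $Z$ still halt as in $E$. After the remaining steps let $q$ fail, and continue to a complete execution $E'$. By (R5), the root delivers in $E'$.

In $E'$, the first step of $p$ leads to no step outside $Z$. Indeed, consider a chain from this step up to the first message that leaves $Z$. All its messages are sent in steps of $E$, and the last one is useful in $E$. So the first one is useful too, and must be $m$. But $m$ is never received in $E'$.

Now delete from $E'$ all steps that the first step of $p$ leads to. The root still delivers, while $p$ is live and has not started. This contradicts (R1).
\end{proof}

The root needs $d$ steps to hear from $d$ processes. Every halting algorithm of latency $o(n)$ that tolerates a failure therefore needs $(2-o(1))n$ messages.

\section{Allreduce}

If any process may fail, no process can serve as the fallback that the root provides for reduce. Halting adds a second difficulty: a halted process looks like a slow one, so nobody may ever be left waiting for it.

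\subsection{Semantics}

The requirements again follow~\cite{KH}.
\begin{itemize}
\item[(A1)] A process delivers only after every non-failed process has started.
\item[(A2)] No process delivers twice.
\item[(A3)] If all non-failed processes start, they all deliver.
\item[(A4)] Every delivered result satisfies (R3) and (R4).
\item[(A5)] The results of all non-failed processes contain the same inputs.
\end{itemize}

\subsection{Description}
\label{s:description}

\paragraph{With a reliable root.}
Assume, as in~\cite{KH}, that at most $f$ processes fail and that $f+1$ known candidates can fail only before the operation. Every process takes the first candidate that has not failed as the root. Three phases follow, on the tree with $d=1$.

First, reduce is executed. Second, the result is passed down the tree. A process that gets $\bot$ from its parent requests the result from the root and then passes it on. Third, reduce is executed again with dummy inputs, after which each process delivers and halts. The root answers requests until the third phase ends.

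\paragraph{Sessions.}
A \emph{session} is a non-halting allreduce among $s$ participants, numbered $0,\dots,s-1$. Let $h=\lceil\log_2s\rceil$. A \emph{block} is an interval $[j2^i,(j+1)2^i)\subseteq[0,2^h)$ of integers with $i\ge1$. It has a lower and an upper half. One further block $\top$ has upper half $[0,2^h)$ and lower half $\{-1\}$, where $-1$ is a dummy that always counts as live.

A block is \emph{split} if both halves have a live member. Its \emph{owner} is the smallest live member of its upper half. Every live participant owns exactly one split block, namely the smallest block containing it and the next smaller live number.

Under inclusion, the split blocks form a tree with root $\top$. A half with at least two live members holds one child, which contains all these members. Other halves hold none. The owners thus form a binary tree on the live participants. The subtree of the owner of $B$ is the set $D(B)$ of live members of $B$ other than the smallest. The set $D(B)$ can only shrink over time.

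A \emph{link} is a tuple $(c,C,p,B)$. It is \emph{current} while $c$ owns $C$, $p$ owns $B$, and $C$ is a child of $B$. Its lower end is $c$, its upper end is $p$, and its \emph{level} is $\log_2|C|$. Messages are tagged with a link, and are sent and received only while that link is current. After entering the session with its input, a participant $p$ follows three rules.
\begin{enumerate}
\item If $p$ has no result and receives one, it adopts it.
\item If $p$ has no result and holds a report $(a,v)$ from each current child link, it forms its own report. It combines the values $v$ and adds its input, unless a report from the upper half has $a\le p$. The first component is the minimum of $p$ and the numbers $a$. If $p$ owns $\top$, the value becomes its result. Otherwise $p$ sends the report on its parent link, unless it has sent on that link before.
\item If $p$ has a result, it sends it on each current link on which it has not yet sent anything.
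\end{enumerate}
A participant \emph{withdraws} by ceasing to follow the rules. A \emph{barrier} is a session with dummy inputs. A \emph{selection} is a session in which each participant offers a value, paired with its own number, or $\void$. The reduction keeps the pair with the smallest number, and $\void$ is neutral.

\paragraph{Relays.}
A \emph{relay} lets $a$ processes perform tasks $1,\dots,N$. A task is the sending of one message, and may be repeated. It is either always \emph{needed}, or needed only once a specified process has failed.

The live members form a ring in the order of their numbers. Their counters are initially $1-a,\dots,0$ in this order. A member sends its counter to its successor when it starts, and whenever the counter or the successor has changed. It receives only from its current predecessor. A sole survivor is its own neighbour. A member is \emph{finished} if its counter exceeds $N$. It then still forwards the counter to new successors.

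An unfinished member that receives a number $c$ at least as large as its counter \emph{advances}. It finds the least $i>\max(c,0)$ such that $i>N$ or task $i$ is needed. In the same step it performs task $i$, if $i\le N$, and sets its counter to $i$.

\paragraph{Halting without a reliable root.}
Let at most $f<n$ processes fail, and put $g=f+1$. Divide the processes evenly into $M=\max(1,\lfloor n/g^2\rfloor)$ \emph{clusters}. Each has a size $s$ with $g\le s\le2g^2$, and its members are numbered from $0$. Its first $g$ members form its \emph{core} $K$. Arrange the clusters in a balanced binary tree. The $i$-th core members of all clusters form a copy $T_i$ of this tree, and the $g$ copies are disjoint.

Within a cluster, the \emph{sponsor} of a member $q\ge g$ is $\lfloor(q-g)/2\rfloor$. Nobody sponsors more than two members. Let $Q_j$ consist of the first $\min(s,(2^{j+1}-1)g)$ members, and let $r\ge1$ be least such that $Q_r$ is the whole cluster. Then $Q_0=K$, and members of $Q_{j+1}\setminus Q_j$ have their sponsors in $Q_j$.

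\begin{enumerate}
\item Each cluster runs a session on its inputs.
\item Each tree $T_i$ combines these results upwards. A process that gets $\bot$ or $\void$ from a child passes on $\void$.
\item The top cluster runs a selection in which the root of each $T_i$ offers its outcome. Then it runs a barrier.
\item The root of each $T_i$ sends the selected value down its tree, with $\bot$ passed on as $\void$. Each cluster runs a selection among the values that its core now holds. The result is the value to be delivered.
\item For $j=r-1,\dots,0$, each member of $Q_j$ runs a barrier on $Q_j$. It then sends $\done$, with the value, to the members of $Q_{j+1}\setminus Q_j$ that it sponsors, and enters a second barrier on $Q_j$.
\item The core dissolves, as described below.
\end{enumerate}

Members outside the core offer $\void$ in the selections. The sessions of a cluster form a sequence with nested sets of participants. A process waits for the result of a session if it takes part in the next one. It withdraws from a session when it obtains the result of the next one. After entering its last session, a process outside the core keeps serving its sessions until it receives $\done$ from anyone. Then it delivers and halts.

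For phase~6, split $K$ recursively into two halves of almost equal size, down to singletons. Each resulting \emph{part} $A$ has a job $J(A)$.
\begin{itemize}
\item $J(K)$ consists of waiting for the last barrier and then running a relay on $K$. There is one task for each member $q$ outside the core: send $\done$, with the value, to $q$. It is needed only if the sponsor of $q$ has failed.
\item If $A$ is a half of $B$, then $J(A)$ is a relay on $A$. Its tasks, all needed, are to send $\ready(B)$ to each member of $B$.
\end{itemize}
A process that has started $J(A)$ \emph{passes} $A$ when it is finished in that relay or receives $\ready(A)$ from anyone. It keeps running $J(A)$, and starts the job of its own half of $A$. If $A$ is a half of $B$, it now leaves $J(B)$. Leaving $J(K)$ includes withdrawing from all sessions. A process delivers and halts when it passes its singleton.

\subsection{Properties}

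\begin{theorem}\label{t:rooted}
Let $k\le f$ processes fail, and let $f+1$ known candidates be able to fail only before the operation. The algorithm with a reliable root is halting and satisfies (A1)--(A5). It sends at most $5n+2k$ messages and has latency $O(\log n+k)$.
\end{theorem}

\begin{proof}
All processes find the same non-failed root with at most $k+1$ queries. By Theorem~\ref{t:reduce}, the root halts only when every process still live has entered the third phase. So it never leaves a live process waiting for an answer. By induction on depth, every non-failed process obtains the result of the first reduce. This gives the semantics.

The two reduce operations send at most $4n$ messages. There are at most $2k$ requests, and each request and its answer replace one message of the second phase. That phase thus sends at most $n+2k$ messages. Requests are pending at the root for a total time of $O(k)$. Apart from this time, each level of the tree takes constant time. Theorem~\ref{t:reduce} bounds the latency of the other two phases.
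\end{proof}

\begin{theorem}\label{t:links}
In a session, each link is current during a single interval of time. A failure makes at most four new links current.
\end{theorem}

\begin{proof}
The link $(c,C,p,B)$ is current under two groups of conditions. The first says that $c$ and $p$ are live and that $C$ and $B$ are split. These can only become false. The second says that the upper halves contain no live members smaller than $c$ and $p$, respectively, and that no split block lies strictly between $C$ and $B$. These can only become true. Hence all conditions hold on an interval.

Let $x$ fail while another participant is live, and let $W$ be the smallest split block containing $x$. Then $x$ is the only live member of its half of $W$. So $W$ has at most one child, and $W$ is the only block that ceases to be split. Splicing it out creates at most one link. The only block that can get a new owner is the one owned by $x$, and it has at most three links.
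\end{proof}

\begin{theorem}\label{t:session}
Let $k$ of the $s$ participants of a session fail. Statements (a)--(c) hold even if participants withdraw.
\begin{itemize}
\item[(a)] At most $2(s-1)+8k$ messages are sent.
\item[(b)] Every result contains each input at most once. It contains the inputs of all participants that were live when it was created.
\item[(c)] At any time, all live participants that hold a result hold the same one, formed from the same inputs.
\item[(d)] Once all live participants have entered, and as long as none withdraws, they all obtain a result. This takes time $O(1+\log s+k')$, where $k'$ counts the failures during that time.
\end{itemize}
In particular, let all $n$ processes run one session, deliver on obtaining a result, and never withdraw. This satisfies (A1)--(A5) for any number of failures, with at most $2(n-1)+8k$ messages and latency $O(\log n+k)$.
\end{theorem}

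\begin{proof}
(a) By Theorem~\ref{t:links}, at most $s-1+4k$ links are ever current. Each carries at most one message in each direction.

(b) We show by induction that a report $(a,v)$ formed for a block $B$ has the following property. The value $v$ combines, once each, the inputs of a set $X\subseteq B$ with $\min X=a$. This set contains $D(B)$ and every live member of $B$ that is at least $a$. Later failures preserve the property.

Let $p$ form a report for $B$. The sets of its children lie in different halves of $B$, so they are disjoint. If there is an upper child, its block contains the live process $p$. By induction, its set contains $p$ exactly when its minimum is at most $p$. So $p$ is counted exactly once. The new set $X$ contains $p$ and the subtrees of its children, and hence $D(B)$.

The only other live member of $B$ is the smallest one, $z$, which lies in the lower half. If $z\ge a$, then $a$ comes from the lower child. The block of that child contains $z$, so $z\in X$ by induction. This proves the property. For $B=\top$, the set $D(B)$ consists of all live participants, which gives (b).

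(c) The main claim is this. Once a report has been sent on a link $\ell=(c,C,p,B)$, no member of $D(C)$ has a result as long as $\ell$ is current and $p$ has not sent on $\ell$.

Use induction on the time of the report. At that time $c$ has no result, so it has not sent on its child links. It holds a report from each of them. By Theorem~\ref{t:links}, each has been current ever since its report was sent. By induction, no member of $D(C)$ has a result at that time.

Now consider the first later moment at which a member of $D(C)$ gets a result while $\ell$ is current. This member does not own $\top$, so it receives the result over a current link. The sender already holds a result. Since $D(C)$ only shrinks, the sender is outside $D(C)$. The only current link that leaves $D(C)$ is $\ell$, so $p$ has sent on $\ell$. This proves the claim.

When the owner of $\top$ creates a result, it is either the only live participant, or it holds a report from its child link and has not sent on that link. In both cases no live participant has a result. All other results are copied from live holders. This gives (c).

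(d) Cut time into windows, starting when all live participants have entered. Call a window \emph{quiet} if no participant fails in it. Make the windows long enough that, in a quiet window, every rule enabled at its start is executed, and the resulting messages and all earlier ones on current links are received. Such windows are finite. Under the timing assumptions a constant length suffices, since a process has at most three links.

Call the links current at the start \emph{old} and later ones \emph{new}. There are at most $4k'$ new links. We count the windows that end before all live participants hold a result. At most $k'$ of them are not quiet. The quiet ones are of three kinds.

First, suppose that some current link is \emph{pending}, meaning that its upper end has no result and has received nothing on it. A link that stops being pending never becomes pending again. If a pending link has no pending link directly below it, its lower end has a result or all its reports. So that link stops being pending during the window.

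Consider the old pending links of the lowest level at which there are any. If none has a pending link directly below it, that level is cleared. Otherwise, or if no old link is pending, descend along pending links as far as possible. This ends at a new link, which stops being pending. Hence there are at most $h+4k'$ windows of this kind.

Second, suppose that no link is pending and that the owner of $\top$ has no result. Then it creates one. This owner changes only through a failure, so there are at most $k'+1$ such windows.

Third, suppose that the owner of $\top$ has a result. Call a current link \emph{uninformed} if its lower end has none. An uninformed link whose upper end has a result stops being uninformed during the window, for good. Consider the old uninformed links of the highest level at which there are any. If all their upper ends have results, that level is cleared. Otherwise, or if no old link is uninformed, ascending along uninformed links ends at a new link that stops being uninformed. Again there are at most $h+4k'$ windows.

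The total is at most $2h+10k'+1$ windows.
\end{proof}

\begin{theorem}\label{t:relay}
Let a relay have $a$ members and at most $N'$ tasks that are ever needed. It sends at most $4a+2N'$ messages. If some member is finished, each task has been performed or was found not needed during an advance. Once all live members have started, and as long as none leaves, they all finish. This takes time $O(a+N')$.
\end{theorem}

\begin{proof}
The invariant is that the live counters are distinct and increase around the ring from the smallest to the largest. Failures preserve it.

Let $q$ advance on a number $c$ from its predecessor $p\ne q$. Counters never decrease, so the counter of $p$ exceeds that of $q$. By the invariant, $p$ has the largest counter and $q$ the smallest. Moreover, $c$ is the present counter of $p$. Otherwise $p$ would have advanced from $c$ earlier, when $c$ was the smallest counter, and the counter of $q$ would exceed $c$. So the new counter of $q$ is the largest, and the invariant is preserved.

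Every advance, including that of a sole survivor, thus starts from the smallest live counter and strictly raises the minimum. Failures do not lower the minimum. An unfinished counter is an initial value or the number of a needed task. There are therefore at most $a+N'$ advances, each causing at most two messages. There are also at most $a$ initial messages, and at most one message for each failure. This gives the count.

By induction over advances, a counter $i$ certifies that all tasks up to $i$ have been performed or found not needed.

Suppose finally that some live member is unfinished. Then the member $q$ with the smallest counter is unfinished. It has not yet received the present counter of its predecessor, since it would then have advanced beyond it. That counter is about to be sent or is on its way. So within constant time a relay message is sent or received, or a member fails. Only $O(a+N')$ such events can occur.
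\end{proof}

\begin{theorem}\label{t:halting}
Let at most $f<n$ arbitrary processes fail, at arbitrary times. The algorithm without a reliable root is halting and satisfies (A1)--(A5). Even processes that fail after delivering deliver the common result. It sends $O(n+f\log f)$ messages. Its latency is $O(\log n+f)$, with a reading of the set of failed processes counted as one step.
\end{theorem}

\begin{proof}
\emph{Withdrawal is safe.} Let $\sigma_1,\sigma_2,\dots$ be the sessions of a cluster. Suppose that some process has the result of $\sigma_{i+1}$. By Theorem~\ref{t:session}(b), all live participants have entered $\sigma_{i+1}$, so they have the result of $\sigma_i$. By downward induction, no live process will wait for $\sigma_i$ or an earlier session again. Withdrawing from $\sigma_i$ therefore blocks nobody.

A process $q\in Q_{j+1}\setminus Q_j$ is sent $\done$ only after someone has the result of the first barrier on $Q_j$. All sessions of $q$ precede that barrier. Also, $q$ sends its own $\done$ messages before it enters its last session. So its halting blocks nobody.

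A core member leaves $J(K)$ only after the relay on $K$ has begun, hence after someone has the result of the last barrier. Thus Theorem~\ref{t:session}(d) applies to every earlier session for as long as it is awaited. The tree phases end because every awaited process sends or fails. All non-failed core members therefore start $J(K)$.

\emph{The core halts.} A message $\ready(A)$ is sent only by processes that have passed $A$. So the first process to pass $A$ does so by finishing the relay on $A$.

Suppose that all live members of a part $A$ have started $J(A)$. If none leaves it, all of them pass $A$ by Theorem~\ref{t:relay}, together with Theorem~\ref{t:session}(d) when $A=K$. If $A$ is not a singleton and some member leaves $J(A)$, that member has passed a half of $A$. The relay on that half has then sent $\ready(A)$ to every member of $A$, so again all live members pass $A$. The job of a singleton is left only after the singleton has been passed. By induction down the parts, every non-failed core member delivers and halts.

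\emph{The other processes halt.} Each core has a non-failed member, so someone finishes the relay on $K$. Let $q\in Q_{j+1}\setminus Q_j$. By Theorem~\ref{t:relay}, either the relay sent $\done$ to $q$, or a member that had completed all barriers found the sponsor of $q$ live. In the second case, the sponsor had entered the second barrier on $Q_j$, by Theorem~\ref{t:session}(b). So it had sent $\done$ to $q$. This gives (A2) and (A3).

\emph{The result is correct.} An outcome of a tree other than $\void$ combines one result of phase~1 from each cluster. By Theorem~\ref{t:session}(b), it satisfies (R3) and (R4). One of the $f+1$ disjoint trees contains no process that fails. Its root offers such an outcome in phase~3, and every result of that selection takes this offer into account. So none of these results is $\void$.

Let $z$ be a non-failed member of the top cluster, and let $R$ be the value it selects. When a process completes the barrier of phase~3, it and $z$ are both live and hold results of the selection. By Theorem~\ref{t:session}(c), both hold $R$. So $R$ is the only value ever sent down a tree. The intact tree brings $R$ to a non-failed member of every cluster. Every result of a selection in phase~4 is therefore $R$. This gives (A1), (A4), (A5) and the statement on processes that fail later.

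\emph{Messages.} A session with $t$ participants sends at most $10t$ messages. Since $\sum_{j<r}|Q_j|\le2s$, the sessions and the sponsors of a cluster send $O(s)$ messages. The trees send at most $2gM\le2n$. The relay on $K$ has at most $2f$ needed tasks and sends $O(g)$ messages. The jobs at any one depth of the halving also send $O(g)$ messages, and there are at most $\lceil\log_2g\rceil$ depths below $K$. Since $M\le1+n/g^2$, the total is
\[
O(n+Mg\log g)=O(n+f\log f).
\]

\emph{Latency.} A process runs a bounded number of sessions and relays at any time, so taking turns costs a constant factor. Phases~1--4 take time $O(\log n+f)$.

Phase~5 has $2r=O(1+\log g)$ barriers. Apply Theorem~\ref{t:session}(d) to the intervals between the times at which all live participants have entered consecutive barriers. These intervals are disjoint, so each failure is charged once. The total is $O((1+\log g)^2+f)=O(g)$.

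By the argument for the halting of the core, all live members pass $K$ within further time $O(g)$. Once they have all started the job of a half of a part $B$, they pass that half within time $O(|B|)$. Along any chain of parts these times sum to $O(g)$. By then all required $\done$ messages have been sent.
\end{proof}

The last theorem transfers classical lower bounds to the present model. It uses the following result of Aguilera and Toueg~\cite{AT}. Consider synchronous rounds with $n\ge f+2$ processes, at most $f$ crashes, and at most one crash per round, where a crashing process reaches an arbitrary subset of its recipients. Then binary consensus cannot be solved in $f$ rounds.

\begin{theorem}\label{t:alllower}
Every allreduce algorithm, halting or not, sends at least $2(n-1)$ messages when nothing fails, and has worst-case latency at least $\log_2n$. If it tolerates $f\le n-2$ arbitrary failures, some execution with at most $f$ failures has latency greater than $f/3$.
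\end{theorem}

\begin{proof}
By (A1) and the deletion argument of Theorem~\ref{t:lower}, a process that delivers in a failure-free execution has heard from all others, directly or indirectly. When the first process achieves this, at least $n-1$ messages have been received. Each of the other $n-1$ processes must still receive one more. This is the one-way gossip bound~\cite{HS}. If all processes step exactly once per time unit, a process has heard from at most $2^t$ processes after $t$ steps. This gives $\log_2n$.

For the last claim, simulate the algorithm in synchronous rounds, with bits as inputs and the maximum as reduction. In each round, every process sends a heartbeat to all others and attaches the message of its previous step to the appropriate one. It then takes one step, treating as failed every process whose heartbeat it has ever missed.

Each such run yields an execution of the algorithm. If $x$ crashes in round $t$, place its failure at time $t+\frac14$. Place the steps of processes that miss its heartbeat in that round at time $t+\frac12$. All other steps of round $t$ happen at time $t$. If the last message of $x$ was lost, delete the step that produced it. Then no message is lost, all monitor answers are exact, and no step or message is delayed by more than $3$.

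Take $3$ as the time unit. If the latency were always at most $f/3$, all non-failed processes would deliver within $f$ rounds. By (A4) and (A5) they would deliver the same input bit, contradicting~\cite{AT}.
\end{proof}

\end{document}
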